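# Doubly Robust Global Optimality: The Actor's Error Multiplies the Critic's

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for actor-critic algorithms charge for the approximation error of the actor at first order, even when the policy gradient estimator is doubly robust. We show that the entire optimality gap can be doubly robust. Let $\epsilon_q$ be the best-in-class $L_2$ error for the optimal value function, and $\epsilon_\rho$ the best-in-class $L_2$ error for the density ratio of one optimal policy. Under one-step coverage, our algorithm DR-Prox-AC uses logged transitions and rollouts from the logging distribution to reach a global gap of order $\epsilon_q\epsilon_\rho+\epsilon$ with $\tilde O(\epsilon^{-2})$ samples. It knows neither error and needs no approximation assumption for any other policy. When the two functions can be approximated at rates $k^{-\alpha}$ and $k^{-\beta}$ by classes of log-size $k$, with $\beta<1/2$, we prove that the minimax gap from $n$ samples is of order $n^{-(\alpha+\beta)/(2\alpha+1)}$. For positive $\alpha,\beta$, this is polynomially faster than either model permits alone. Lower bounds show that the product is unavoidable, and that it cannot be attained without rollouts or under ordinary concentrability.

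## 1. Introduction

In off-policy evaluation, a value function and a density ratio protect each other: the bias of the doubly robust estimator is controlled by the product of their errors (Tang et al., 2020). Xu et al. (2021) carried this principle into policy optimization. Their algorithm DR-Off-PAC learns the value function, the ratio and the derivatives of both. Its limiting global optimality gap is bounded by

$$\frac{\epsilon_{compat}}{1-\gamma}+O(\epsilon_\rho\epsilon_{d_q}+\epsilon_{d_\rho}\epsilon_q+\epsilon_\rho\epsilon_q).$$

Only the second term is doubly robust. The first is the **approximation error of the actor**, and it remains when all four critics are exact. Moreover, each critic error there is the error of a fixed point, maximized over all policies in the class. It can be much larger than the error of the best function in the class.

*Our first goal is therefore a global optimality gap that is a product throughout, and that depends only on how well the classes approximate two fixed functions: the optimal value function and an optimal density ratio.*

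Running a value-based method and a ratio-based method and keeping the better policy gives the smaller of two errors. A product asks for more. Two models that are **both wrong** must together yield a policy of higher order of accuracy than either does. If this is possible, it should also change the statistical limits of the problem.

*Our second goal is to determine the minimax rate of policy optimization with both models, and to decide whether it exceeds the rate with the better one.*

### 1.1 Main Contributions

**Doubly Robust Policy and Update:** We combine a critic and a ratio into a policy whose gap is bounded by the product of their errors. We also construct an update direction that points toward every accurate ratio, up to the same product (Theorem 1). This reduces the search for the ratio to online linear optimization.

**Doubly Robust Global Optimality Gap:** DR-Prox-AC attains the product of the two best-in-class errors (Theorem 2). It uses no derivative critic, Bellman completeness, matrix nonsingularity, Fisher condition or action gap. Unlike DR-Off-PAC, it uses rollouts and one-step coverage. Theorem 4 shows that the conclusion fails if the rollouts are removed or the coverage is weakened to ordinary concentrability.

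**Minimax Rate:** We give matching upper and lower bounds, without logarithmic factors, under approximation-rate assumptions (Theorem 3). For example, if each model alone has minimax gap $n^{-1/4}$, the two together have minimax gap $n^{-3/8}$.

### 1.2 Related Work

Product-form errors are known for values and policy gradients (Tang et al., 2020; Kallus and Uehara, 2020; Xu et al., 2021). Van der Laan and Kallus (2026) learn the ratio of a given policy without completeness and use it for doubly robust evaluation. These products concern the evaluation of a policy, and do not include the cost of representing an optimal one. Global analyses of policy gradient methods keep that cost as an additive term (Agarwal et al., 2021), even when the critic's error is removed (Wang et al., 2024).

A second line approximates the optimal solutions of the MDP linear program. The bounds are first order in the value error (de Farias and Van Roy, 2003) or in the occupancy error (Abbasi-Yadkori et al., 2014). The closest result is Theorem 4 of Chen et al. (2018). For ergodic MDPs with a generative model, it bounds the gap by the *sum* of an $\ell_\infty$ value error and an $\ell_1$ occupancy error. Offline methods based on this pair require both classes to be accurate, along with regularization or an action gap (Chen and Jiang, 2022; Jiang and Xie, 2025). The nearest product-like guarantee we know is the tabular contextual bandit rate for near-expert data of Rashidinejad et al. (2021). Margin conditions also give higher-order gaps (Audibert and Tsybakov, 2007; Farahmand, 2011), but we assume none.

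Our rollout model is the restart model of Kakade and Langford (2002). Krishnamurthy et al. (2025) show that agnostic policy learning is intractable in it. Our coverage condition is that of Munos (2003) and Xie and Jiang (2021).

Several tools are borrowed. The critic is a variant of the tournament of Xie and Jiang (2021); see also van der Laan et al. (2026). The policy resembles an augmented Lagrangian step (Rockafellar, 1976). Its orthogonality to its own advantage is the identity behind regret matching and sleeping experts (Hart and Mas-Colell, 2000; Blum and Mansour, 2007). The actor uses online gradient ascent (Zinkevich, 2003) or Prod (Cesa-Bianchi et al., 2007), chained in the spirit of Gaillard and Gerchinovitz (2015). The offline lower bound uses a planted subset, as in Foster et al. (2022).

## 2. Background and Problem Formulation

Consider an MDP with countable state space $\mathcal S$, finite action set $\mathcal A$, kernel $\mathsf P$, initial distribution $\mu_0$ and discount $\gamma\in(0,1)$. Rewards lie in $[0,1]$ and have mean $R(s,a)$. Put $H=1/(1-\gamma)$.

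A policy $\pi$ has value functions $Q_\pi,V_\pi$, advantage $A_\pi=Q_\pi-V_\pi$, normalized visitation distribution $\nu_\pi$, and return $J(\pi)=(1-\gamma)\mathbb E_{\mu_0}V_\pi\in[0,1]$. Fix any policy $\pi^*$ that is optimal at every state. Write $Q^*,V^*,J^*$ for its values, and $\Delta=V^*-Q^*\ge0$.

The learner receives $n$ independent **logged transitions** $(s,a,r,s')$ with $(s,a)\sim d$, where $d$ is unknown. It may also run **rollouts**. A rollout starts at a fresh state drawn from $d$ or $\mu_0$, follows actions chosen by the learner, and stops after each transition with probability $1-\gamma$. If $d$ is the visitation distribution of an executable behavior policy, running that policy supplies the starting state. The learner outputs a possibly random stationary policy.

**Assumption 1 (One-step coverage).** For a known $C\ge1$ and all $s,a,s'$,

$$\mathsf P(s'|s,a)\le C\,d(s'),\qquad \mu_0(s)\le C\,d(s),\qquad d(a|s)\ge 1/C.$$

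In particular $|\mathcal A|\le C$. For functions on $\mathcal S\times\mathcal A$, define

$$\langle h,h'\rangle=\mathbb E_{s\sim d}\sum_a h(s,a)h'(s,a),\qquad \|h\|^2=\langle h,h\rangle,\qquad \|h\|_d^2=\mathbb E_{(s,a)\sim d}\,h(s,a)^2 .$$

Let $|h(s)|$ be the Euclidean norm of $h(s,\cdot)$. For every such $h$ and every function $v$ of the state, Assumption 1 gives

$$\|h\|_d\le\|h\|\le\sqrt C\|h\|_d,\qquad \sup_{s,a}|\mathsf Pv(s,a)|\le\sqrt C\|v\|_d. \tag{1}$$

The optimal density ratio is $\rho^*(s,a)=\nu_{\pi^*}(s,a)/d(s)$. We divide by the state marginal so that a ratio determines a policy without knowledge of the behavior policy. We have $\|\rho^*\|\le\sqrt C$. The performance difference lemma (Kakade and Langford, 2002) reads

$$J^*-J(\pi)=\langle\rho^*,A_\pi\rangle. \tag{2}$$

The critic has a finite class $\mathcal F$ of functions with values in $[0,H]$. The actor has a class $\mathcal W$ of real functions containing $0$. The approximation errors are

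$$\epsilon_q=\min_{f\in\mathcal F}\|f-Q^*\|,\qquad \epsilon_\rho=\min_{\rho\in\mathcal W}\|\rho-\rho^*\|.$$

Put $L_q=\ln(en|\mathcal F|)$. We treat two kinds of actor class.

- **Finite:** $\mathcal W$ is any finite class, and $L_\rho=\ln(e|\mathcal W|)$.
- **Linear:** $\mathcal W=\{\psi^\top w:\|w\|_2\le D\}$ with $\sum_a\|\psi(s,a)\|_2^2\le1$, and $L_\rho=1+D^2$.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants unless stated otherwise.

## 3. DR-Prox-AC: Policy and Algorithm

We first construct the policy and its update direction for a given critic. We then describe how the two functions are learned.

### 3.1 Doubly Robust Policy and Update Direction

Fix $f:\mathcal S\times\mathcal A\to[0,H]$. Let $V_f(s)=\max_af(s,a)$, let $\pi_f$ be a deterministic greedy policy, and put

$$g=V_f-f,\qquad \mathcal Tf=R+\gamma\mathsf PV_f.$$

Fix tolerances $\sigma,\delta>0$ for the critic and the ratio, and set

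$$\lambda=4C\sigma/\delta,\qquad K=2HC,\qquad m=\min\{H,\,2\sqrt C\sigma\}.$$

For a real function $\rho$, define the **proximal policy**

$$\pi_\rho(a|s)\ \propto\ \big(\lambda\rho(s,a)-g(s,a)\big)_+ . \tag{3}$$

At states where all these weights vanish, $\pi_\rho$ follows $\pi_f$. Thus the ratio can support an action only if its weight exceeds the loss that the critic predicts for it.

Define the following functions of $(s,a)$:

$$c=\max\{-H,\min\{g,\lambda\rho\}\},\qquad \theta=\begin{cases}g/(\lambda\rho)&\text{if }\lambda\rho>g,\\ 1&\text{otherwise,}\end{cases}$$

$$Z(s,a)=\mathcal Tf(s,a)-\mathcal Tf(s,\pi_f(s))+m.$$

The **update direction** is

$$G_\rho=(A_{\pi_\rho}+g-c)+K\theta\,(Z+g-c). \tag{4}$$

Appendix A explains the role of each term.

**Theorem 1.** *Suppose Assumption 1 holds, $\|f-Q^*\|\le\sigma$ and $\|\rho^\circ-\rho^*\|\le\delta$. Then every $\rho$ with $\|\rho\|<\infty$ satisfies*

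$$J^*-J(\pi_\rho)\le\langle\rho^\circ-\rho,\,G_\rho\rangle+80HC^2\sigma\delta .$$

*In particular, $J^*-J(\pi_{\rho^\circ})\le80HC^2\sigma\delta$.*

The second statement turns estimates of $Q^*$ and $\rho^*$ into a policy with a **multiplicative** gap, using no further data. The first holds however far $\rho$ is from $\rho^*$. Hence any no-regret sequence $\rho_t$ attains the product on average, without having to converge to $\rho^*$.

### 3.2 Estimation of Nuisance Functions

**Critic.** Let $S_\tau(y)=\operatorname{sign}(y)(|y|-\tau)_+$, and define

$$\Phi=\big\{S_\tau(f-f'):\ f,f'\in\mathcal F,\ \tau\in\{0,H/n,2H/n,\dots,H\}\big\}.$$

With $\mathbb E_n$ the average over the logged transitions, choose

$$\hat f\in\arg\min_{f\in\mathcal F}\ \max_{\phi\in\Phi}\ \mathbb E_n\Big[\phi(s,a)\big(f(s,a)-r-\gamma V_f(s')\big)-\tfrac14\phi(s,a)^2\Big]. \tag{5}$$

**Estimator of the direction.** Run one rollout from $s\sim d$, with a uniform first action $a$ and with $\pi_\rho$ afterwards. Let $X$ be $H$ times its last reward. Let $X'=r+\gamma V_f(s')$ be computed from its first transition. Both lie in $[0,H]$, and their means given $(s,a)$ are $Q_{\pi_\rho}(s,a)$ and $\mathcal Tf(s,a)$. For $b\in\mathcal A$, put

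$$\hat A(b)=|\mathcal A|X\big(\mathbf 1\{a=b\}-\pi_\rho(a|s)\big),\qquad \hat Z(b)=|\mathcal A|X'\big(\mathbf 1\{a=b\}-\pi_f(a|s)\big)+m.$$

Substituting these for $A_{\pi_\rho}(s,b)$ and $Z(s,b)$ in (4) gives a vector $\hat G\in\mathbb R^{\mathcal A}$. Since $0\le g-c\le2H$, each coordinate has magnitude at most $3CH+4KCH\le11H^2C^2$. Therefore

$$\mathbb E[\hat G\mid s]=G_\rho(s,\cdot),\qquad \|\hat G\|_2\le B:=11H^2C^{5/2}. \tag{6}$$

**Actor I: linear class.** Start from $w_1=0$ and set $\rho_t=\psi^\top w_t$, with

$$w_{t+1}=w_t+\frac{D}{B\sqrt T}\sum_b\psi(s_t,b)\hat G_t(b). \tag{7}$$

**Actor II: finite classes.** This actor takes finitely many finite sets $\mathcal H_j$, radii $D_j>0$, and numbers $L_j\ge\max\{1,\ln|\mathcal H_j|\}$. Put $M_j=D_j\sqrt{T/L_j}$ and $\eta_j=1/(2M_jB)$. For $h\in\mathcal H_j$, let $\tilde h(s,\cdot)=h(s,\cdot)\mathbf 1\{|h(s)|\le M_j\}$. Define a distribution $p_{j,t}$ on each $\mathcal H_j$, and the iterate, by

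$$p_{j,t}(h)\propto\prod_{i<t}\big(1+\eta_j\,\tilde h(s_i,\cdot)^\top\hat G_i\big),\qquad \rho_t=\sum_j\sum_{h\in\mathcal H_j}p_{j,t}(h)\,\tilde h. \tag{8}$$

For a finite $\mathcal W$ we use one level, with $\mathcal H_0=\mathcal W$, $D_0=2\sqrt C$ and $L_0=L_\rho$. Several levels are needed only in Theorem 3.

> **Algorithm 1: DR-Prox-AC (doubly robust proximal actor-critic)**
>
> 1. **Critic:** compute $f=\hat f$ from the logged transitions by (5).
> 2. For each of the $N$ pairs $(\sigma,\delta)=(2^{-i}H\sqrt C,\ 2^{-j}\sqrt C)$ with $0\le i,j\le\lceil\log_2T\rceil$:
>    - **Actor:** for $t=1,\dots,T$, run one rollout with $\pi_{\rho_t}$, form $\hat G_t$, and update by (7) or (8).
>    - **Validation:** average the last rewards of $\lceil T\ln 2N\rceil$ rollouts from $\mu_0$, each following $\pi_{\rho_t}$ for a fresh uniform $t$.
> 3. **Output:** $\hat\pi=\pi_{\rho_t}$, with $t$ uniform, from the run with the largest validation average.

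## 4. Convergence Analysis of DR-Prox-AC

### 4.1 Global Convergence

**Theorem 2 (Global convergence).** *Under Assumption 1, Algorithm 1 uses $n$ logged transitions and $\tilde O(T)$ rollouts, and*

$$\mathbb E[J^*-J(\hat\pi)]\ \lesssim\ H^2C^4\,\epsilon_\rho\left(\epsilon_q+H\sqrt{\frac{L_q}{n}}\right)+H^2C^3\sqrt{\frac{L_\rho}{T}} .$$

The comparison is with the optimal policy of the MDP, and the only term that persists as $n,T\to\infty$ is $\epsilon_\rho\epsilon_q$. If either class is correct, the gap vanishes, and the algorithm need not know which. If both errors equal $\varepsilon$, the limiting gap is of order $\varepsilon^2$. The statistical error of the critic is also multiplied by $\epsilon_\rho$.

The linear actor makes one stochastic update per rollout with a constant stepsize, and runs in polynomial time. The critic (5) enumerates $\mathcal F$, so its guarantee is statistical. The actor uses only $\|\hat f-Q^*\|$, so any critic with an $L_2$ guarantee can replace it.

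### 4.2 Minimax Rate

**Assumption 2 (Approximation rates).** The learner is given classes $\mathcal F_k,\mathcal W_k$ for $k=1,2,\dots$, each of cardinality at most $e^k$. Functions in $\mathcal F_k$ take values in $[0,H]$, and $\mathcal W_k$ need not contain $0$. For known $\Lambda\ge1$ and $\alpha,\beta\ge0$,

$$\min_{f\in\mathcal F_k}\|f-Q^*\|\le\Lambda k^{-\alpha},\qquad \min_{\rho\in\mathcal W_k}\|\rho-\rho^*\|\le\Lambda k^{-\beta}.$$

Nets of classes with polynomial metric entropy have this form. Let $\mathfrak R_n(\alpha,\beta)$ be the smallest worst-case expected gap attainable with $n$ logged transitions and $n$ rollouts. The worst case is over all classes and instances satisfying Assumptions 1 and 2.

**Theorem 3 (Minimax rate).** *For $\alpha\ge0$, $0\le\beta<1/2$ and $C\ge2$,*

$$\mathfrak R_n(\alpha,\beta)\asymp n^{-\kappa(\alpha,\beta)},\qquad \kappa(\alpha,\beta)=\frac{\alpha+\beta}{2\alpha+1},$$

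*with constants depending only on $\alpha,\beta,\gamma,C,\Lambda$.*

When $\Lambda\ge H\sqrt C$, the zero function meets either requirement with exponent $0$. So $\kappa(\alpha,0)$ is the minimax exponent with only a value model, and $\kappa(0,\beta)$ is the exponent with only a ratio model. They satisfy

$$1-2\kappa(\alpha,\beta)=\big(1-2\kappa(\alpha,0)\big)\big(1-2\kappa(0,\beta)\big).$$

The relative shortfalls from the parametric exponent $1/2$ **multiply**. When $\alpha,\beta>0$, the joint rate is therefore strictly faster than both single-model rates.

### 4.3 Lower Bounds

**Theorem 4.** *Fix $\gamma\in(0,1)$, $\sigma,\delta\in(0,1]$ and any finite sample budget. In each case below there is a family of two-action MDPs, sharing $d$ and classes of at most three functions, on some member of which any given learner has the stated expected gap.*

*(a) Assumption 1 holds with $C=3$, $\epsilon_q\le\sigma$ and $\epsilon_\rho\le\delta$. The gap is $\gtrsim\sigma\min\{1,H\delta\}$.*

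*(b) Assumption 1 holds with $C=6$, $\epsilon_q\le\sigma$ and $\epsilon_\rho=0$, but no rollouts are allowed. The gap is $\gtrsim\gamma\sigma$.*

*(c) Let $\sigma\le\sqrt\delta$. Replace Assumption 1 by $d(a|s)=1/2$ and $\nu_\pi(s)\le4d(s)$ for all $\pi$ and $s$, with $\epsilon_q\le\sigma$ and $\epsilon_\rho\le\delta$. The gap is $\gtrsim\gamma(1-\gamma)\sigma\sqrt\delta$.*

For fixed $C\ge3$ and $\delta\le1/H$, part (a) shows that the term $H\sigma\delta$ in Theorem 1 is optimal. In that range the limiting gap in Theorem 2 is optimal up to one factor of $H$. Part (b) shows that logged transitions alone cannot give a product of these two errors. Part (c) shows that ordinary all-policy concentrability cannot give it either.

## 5. Conclusion

The global optimality gap of an actor-critic algorithm can be the product of two best-in-class errors, both measured only at an optimal policy. This yields the exact minimax rate for learning with a value model and a ratio model together. The best powers of $H$ and $C$ in Theorem 2, and a computationally efficient replacement for (5), are not settled here.

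# Supplementary Materials

## A. Derivation of the Doubly Robust Update Direction

This section is motivation and is not used in the proofs.

The function $(\rho-g/\lambda)_+$ minimizes $\langle u,g\rangle+\frac\lambda2\|u-\rho\|^2$ over $u\ge0$. When $f=Q^*$, complementary slackness $\rho^*\Delta=0$ makes $\rho^*$ a fixed point of this step. This suggests the policy (3).

By (2), the obvious direction is $A_{\pi_\rho}$. Replacing $\rho^*$ by $\rho^\circ$ then costs $\delta\|A_{\pi_\rho}\|$. This is first order even for an exact critic, because bad actions have advantage close to $-g$.

Adding the nonnegative function $g-c$ cancels that part and preserves (2) as an upper bound. What remains is controlled by $\sigma$ and by $\|c\|$, which measures the disagreement between actor and critic. Along the iterations, $\|c\|$ need not be small.

The last term of (4) pays for this disagreement. It is nonnegative on optimal actions, so it also preserves the upper bound. Its inner product with $\lambda\rho$ contains $-K\|c\|^2$, which absorbs all other occurrences of $\|c\|$.

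## B. Proof of Theorem 1

Write $\pi=\pi_\rho$, $G=G_\rho$, $x=\|c\|$, and $e(s)=\max_a|f-Q^*|(s,a)$. Then $\|e\|_d\le\sigma$, $|V_f-V^*|\le e$ and $|g-\Delta|\le2e$. Since $\mathcal Tf-Q^*=\gamma\mathsf P(V_f-V^*)$, (1) gives

$$\sup_{s,a}|\mathcal Tf-Q^*|(s,a)\le\sqrt C\sigma. \tag{9}$$

**Step 1: $G$ dominates the advantage on optimal actions.** Suppose $\rho^*(s,a)>0$, so that $\Delta(s,a)=0$. By (9),

$$\mathcal Tf(s,a)-\mathcal Tf(s,\pi_f(s))\ge-2\sqrt C\sigma.$$

This difference is also at least $-H$, so $Z(s,a)\ge0$. Since $g\ge c$ and $\theta\ge0$, we get $G(s,a)\ge A_\pi(s,a)$. By (2),

$$J^*-J(\pi)\le\langle\rho^*,G\rangle. \tag{10}$$

**Step 2: norm bounds.** We have

$$(Z+g)(s,a)=(\mathcal Tf-f)(s,a)-(\mathcal Tf-f)(s,\pi_f(s))+m.$$

By (9), $|Z+g|\le2e+4\sqrt C\sigma$. Then (1) gives

$$\|Z+g\|\le6C\sigma. \tag{11}$$

Let $\ell(s)=\sum_a\pi(a|s)\Delta(s,a)$. Every action played by $\pi$ has $g=c$ or $g=0$. Hence $\ell(s)\le|c(s)|+2e(s)$, and $\|\ell\|_d\le x+2\sigma$.

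Put $U=Q^*-Q_\pi$. Unrolling the Bellman equations and applying (1) to each transition,

$$0\le U(s,a)=\mathbb E_\pi\Big[\sum_{t\ge1}\gamma^t\ell(s_t)\,\Big|\,s_0=s,\,a_0=a\Big]\le(H-1)\sqrt C\,(x+2\sigma).$$

Also,

$$A_\pi(s,a)=-\Delta(s,a)+\ell(s)-U(s,a)+\sum_b\pi(b|s)U(s,b).$$

It follows that $|A_\pi+g|\le2e+\ell+(H-1)\sqrt C(x+2\sigma)$. By (1),

$$\|A_\pi+g\|\le HC(x+4\sigma)=\tfrac K2(x+4\sigma). \tag{12}$$

Since $0\le\theta\le1$ and $K\ge2$, (11) and (12) yield

$$\|G\|\le\tfrac K2(x+4\sigma)+x+K(6C\sigma+x)\le K(2x+8C\sigma). \tag{13}$$

**Step 3: a negative quadratic term.** We claim that, pointwise,

$$\lambda\rho\,G\le(\lambda\rho-g)_+A_\pi+c\,(A_\pi+g-c)+Kc\,(Z+g-c). \tag{14}$$

There are three cases.

- If $\lambda\rho>g$, then $c=g=\lambda\rho\,\theta$, and equality holds.
- If $-H\le\lambda\rho\le g$, then $c=\lambda\rho$ and $\theta=1$, and equality holds.
- If $\lambda\rho<-H$, then $c=-H$ and $\theta=1$. Since $A_\pi\ge-H$ and $Z\ge-H$, we have $G\ge0$. Thus $\lambda\rho G\le cG$, which is (14).

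At each state, the weights $(\lambda\rho-g)_+$ either vanish or are proportional to $\pi$. So the first term on the right of (14) sums to zero over actions. Using (11) and (12),

$$\lambda\langle\rho,G\rangle\le\tfrac K2x(x+4\sigma)+K(6C\sigma x-x^2)\le K\big(8C\sigma x-\tfrac12x^2\big). \tag{15}$$

**Step 4: conclusion.** By (10) and Cauchy–Schwarz,

$$J^*-J(\pi)\le\langle\rho^\circ-\rho,G\rangle+\langle\rho,G\rangle+\delta\|G\|.$$

Since $\lambda\delta=4C\sigma$, (13) and (15) give

$$\lambda\big(\langle\rho,G\rangle+\delta\|G\|\big)\le K\big(16C\sigma x-\tfrac12x^2+32C^2\sigma^2\big)\le160KC^2\sigma^2 .$$

Dividing by $\lambda$ gives $40KC\sigma\delta=80HC^2\sigma\delta$. ∎

## C. Supporting Lemmas for Theorem 2

**Lemma 1 (Critic).** *Under Assumption 1, with probability at least $1-1/n$,*

$$\|\hat f-Q^*\|\lesssim HC^2\big(\epsilon_q+H\sqrt{L_q/n}\big).$$

*Proof.* Let $Y_{f,\phi}$ be the variable averaged in (5). Its mean is $\mathbb E_d[\phi(f-\mathcal Tf)]-\frac14\|\phi\|_d^2$, and $|Y_{f,\phi}|\le\frac54H|\phi|\le\frac54H^2$. There are at most $(n+1)|\mathcal F|^3$ pairs $(f,\phi)$. By Bernstein's inequality, a union bound and the AM–GM inequality, with probability at least $1-1/n$,

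$$|(\mathbb E_n-\mathbb E)Y_{f,\phi}|\le\tfrac18\|\phi\|_d^2+\zeta\quad\text{for all }f,\phi,\qquad\text{where }\zeta\lesssim H^2L_q/n.$$

We work on this event.

Let $f^\circ$ attain $\epsilon_q$. As in (9), $\|f^\circ-\mathcal Tf^\circ\|_d\le\xi:=2\sqrt C\epsilon_q$. Hence, for all $\phi\in\Phi$,

$$\big|\mathbb E_d[\phi(f^\circ-\mathcal Tf^\circ)]\big|\le\tfrac18\|\phi\|_d^2+2\xi^2. \tag{16}$$

The objective in (5) is therefore at most $2\xi^2+\zeta$ at $f^\circ$, and so also at $\hat f$. Consequently,

$$\mathbb E_d[\phi(\hat f-\mathcal T\hat f)]\le\tfrac38\|\phi\|_d^2+2\xi^2+2\zeta.$$

Put $h=\hat f-f^\circ$. Combining the last display with (16),

$$\mathbb E_d\big[\phi\,\big(h-\gamma\mathsf P(V_{\hat f}-V_{f^\circ})\big)\big]\le\tfrac12\|\phi\|_d^2+4\xi^2+2\zeta\qquad\text{for all }\phi\in\Phi. \tag{17}$$

Let $u=\sup_{s,a}\mathsf P[\max_b|h(\cdot,b)|](s,a)\le H$. Let $\tau$ be the least multiple of $H/n$ with $\tau\ge\gamma u$, and take $\phi=S_\tau(h)\in\Phi$. Since $|\gamma\mathsf P(V_{\hat f}-V_{f^\circ})|\le\tau$, the integrand in (17) is at least $|\phi|(|h|-\tau)=\phi^2$. Thus

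$$\|\phi\|_d^2\le8\xi^2+4\zeta.$$

Next, $\max_b|h(s,b)|\le\tau+|\phi(s)|$, so (1) gives $u\le\tau+C\|\phi\|_d$. Together with $\tau\le\gamma u+H/n$, this implies

$$\tau\le HC\|\phi\|_d+H^2/n.$$

Finally, $\|\hat f-Q^*\|\le\epsilon_q+\sqrt C(\tau+\|\phi\|_d)$. Substituting the last two displays proves the lemma. ∎

**Lemma 2 (Actor).** *Fix $f,\sigma,\delta$, and let $\mathrm{Reg}(\rho^\circ)=\frac1T\sum_{t=1}^T\mathbb E\langle\rho^\circ-\rho_t,G_{\rho_t}\rangle$.*

*(i) Under (7), $\mathrm{Reg}(\rho^\circ)\le BD/\sqrt T$ for all $\rho^\circ\in\mathcal W$.*

*(ii) Under (8), if $\rho^\circ=\sum_jh_j$ with $h_j\in\mathcal H_j$ and $\|h_j\|\le D_j$, then $\mathrm{Reg}(\rho^\circ)\le4B\sum_jD_j\sqrt{L_j/T}$.*

*Proof.* (i) Let $\rho^\circ=\psi^\top w^\circ$ with $\|w^\circ\|_2\le D$. Put $v_t=\sum_b\psi(s_t,b)\hat G_t(b)$ and $\eta=D/(B\sqrt T)$. Then $\|v_t\|_2\le B$. Expanding $\|w_{t+1}-w^\circ\|_2^2$ and summing gives

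$$\sum_t(w^\circ-w_t)^\top v_t\le\frac{D^2}{2\eta}+\frac{\eta TB^2}2=BD\sqrt T.$$

Take expectations and use (6).

(ii) Fix $j$ and put $y_t(h)=\tilde h(s_t,\cdot)^\top\hat G_t$, so that $|\eta_jy_t(h)|\le1/2$. Let $W=|\mathcal H_j|^{-1}\sum_h\prod_{t\le T}(1+\eta_jy_t(h))$. Using $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$,

$$-L_j+\sum_t\big(\eta_jy_t(h_j)-\eta_j^2y_t(h_j)^2\big)\le\ln W\le\eta_j\sum_t\sum_hp_{j,t}(h)y_t(h).$$

We have $\mathbb E\,y_t(h_j)^2\le B^2D_j^2$. By (6),

$$\frac1T\sum_t\mathbb E\Big\langle\tilde h_j-\sum_hp_{j,t}(h)\tilde h,\ G_{\rho_t}\Big\rangle\le\frac{2M_jBL_j}T+\frac{BD_j^2}{2M_j}.$$

Since $|G_{\rho_t}(s)|\le B$, truncation costs

$$\langle h_j-\tilde h_j,G_{\rho_t}\rangle\le B\,\mathbb E_d\big[|h_j(s)|\mathbf 1\{|h_j(s)|>M_j\}\big]\le BD_j^2/M_j.$$

The three terms add to $\frac72BD_j\sqrt{L_j/T}$. Sum over $j$. ∎

## D. Proof of Theorem 2

Condition on the logged data and put $\hat\epsilon=\|\hat f-Q^*\|\le H\sqrt C$. Since $0\in\mathcal W$, we have $\epsilon_\rho\le\sqrt C$. A minimizer $\rho^\circ\in\mathcal W$ therefore has $\|\rho^\circ\|\le2\sqrt C$.

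The grid contains a pair with

$$\hat\epsilon\le\sigma\le2\hat\epsilon+H\sqrt C/T,\qquad \epsilon_\rho\le\delta\le2\epsilon_\rho+\sqrt C/T.$$

For this pair, $\sigma\delta\le4\hat\epsilon\epsilon_\rho+5HC/T$. Apply Theorem 1 to each iterate of the corresponding run, and then Lemma 2:

$$\frac1T\sum_t\mathbb E[J^*-J(\pi_{\rho_t})]\lesssim HC^2\hat\epsilon\,\epsilon_\rho+H^2C^3\sqrt{L_\rho/T}.$$

Given all the iterates, each validation score is an average of independent $[0,1]$ variables. Its mean is the average return of that run. By Hoeffding's lemma, the largest absolute error among the $N$ scores has expectation at most $1/\sqrt{2T}$. Selection therefore adds at most $\sqrt{2/T}$ to the expected gap.

Finally, average over the logged data. Lemma 1 and $\hat\epsilon\le H\sqrt C$ give $\mathbb E\hat\epsilon\lesssim HC^2(\epsilon_q+H\sqrt{L_q/n})$. The number of rollouts is $N(T+\lceil T\ln2N\rceil)=\tilde O(T)$. ∎

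## E. Proof of Theorem 3

In this section, constants may depend on $\alpha,\beta,\gamma,C,\Lambda$.

**Upper bound.** Let $k$ be the largest power of two with $k^{2\alpha+1}\le n$. Run the critic on $\mathcal F_k$. Then $L_q\lesssim k$ and $\sqrt{k/n}\le k^{-\alpha}$. By Lemma 1, there is a known $\sigma\asymp k^{-\alpha}$ such that $\|\hat f-Q^*\|\le\sigma$ with probability at least $1-1/n$. Put $\delta=\Lambda k^{-\beta}$.

Run Actor II once with these tolerances and $T=n$, and output the policy of a uniformly chosen iterate. Use the levels

$$\mathcal H_0=\mathcal W_1,\qquad D_0=\sqrt C+\Lambda,\qquad L_0=1,$$

$$\mathcal H_j=\mathcal W_{2^j}-\mathcal W_{2^{j-1}},\qquad D_j=3\Lambda2^{-j\beta},\qquad L_j=2^{j+1}\qquad(1\le j\le\log_2k),$$

where the minus sign denotes all pairwise differences.

Let $\rho^{(j)}$ be a best approximation to $\rho^*$ in $\mathcal W_{2^j}$. The functions $h_0=\rho^{(0)}$ and $h_j=\rho^{(j)}-\rho^{(j-1)}$ satisfy $\|h_j\|\le D_j$, and their sum is within $\delta$ of $\rho^*$. By Theorem 1 and Lemma 2(ii), the expected gap is at most a constant times

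$$k^{-\alpha-\beta}+\frac1{\sqrt n}\sum_{j=0}^{\log_2k}2^{j(1/2-\beta)}+\frac1n\ \lesssim\ k^{-\alpha-\beta}+\frac{k^{1/2-\beta}}{\sqrt n}\ \lesssim\ n^{-\kappa(\alpha,\beta)}.$$

**Lower bound.** Put $M=\lceil(2Hn)^{1/(2\alpha+1)}\rceil$, $\tau=M^{-\alpha}/4$ and $\eta=M^{-\beta}/2$. The states are $0,1,\dots,M$ and the actions are $\pm1$. Let $d(0)=1/2$ and $d(i)=1/(2M)$ for $i\ge1$, with uniform actions.

Both $\mu_0$ and every $\mathsf P(\cdot|s,a)$ put mass $1-\eta$ on $0$ and mass $\eta/M$ on each $i\ge1$. Assumption 1 holds with $C=2$. For $z\in\{\pm1\}^M$, the reward at $(i,a)$ is Bernoulli with mean $1/2+\tau az_i$. The reward at state $0$ is $1/2$.

Here $Q^*=R+\gamma H(1/2+\eta\tau)$. Let $\pi^*$ play $+1$ at state $0$. Then $\rho^*(i,a)=2\eta\mathbf 1\{a=z_i\}$, and $\rho^*(0,\cdot)$ does not depend on $z$. Define the classes as follows.

- For $k\ge M$, they contain all $2^M$ possible functions $Q^*$ and $\rho^*$, respectively.
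- For $k<M$, $\mathcal F_k$ contains only the constant $1/2+\gamma H(1/2+\eta\tau)$. The class $\mathcal W_k$ contains only the function equal to $\rho^*$ at state $0$ and to zero elsewhere. The errors are $\tau\le k^{-\alpha}$ and $\sqrt2\eta\le k^{-\beta}$.

Thus Assumption 2 holds for every $z$.

A rollout has expected length $H$. So the expected number of observed transitions out of a given state $i\ge1$ is at most $(n+Hn)/(2M)\le Hn/M$. The Kullback–Leibler divergence between Bernoulli laws with means $1/2\pm\tau$ is at most $16\tau^2$. By the chain rule, flipping $z_i$ changes the law of the observations by divergence at most $16\tau^2Hn/M\le1/2$.

By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $z$, it follows that $\mathbb E\,\hat\pi(-z_i|i)\ge1/4$. Therefore

$$\mathbb E[J^*-J(\hat\pi)]=\frac{2\tau\eta}M\sum_i\mathbb E\,\hat\pi(-z_i|i)\ge\frac{M^{-\alpha-\beta}}{16}\gtrsim n^{-\kappa(\alpha,\beta)}.\qquad∎$$

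## F. Proof of Theorem 4

In all three constructions the logging policy is uniform, and $\mathcal W$ also contains $0$.

**A common step for (a) and (c).** The states are $o$ and two sets $\mathcal X,\mathcal Y$ of size $M$. Each state in $\mathcal X\cup\mathcal Y$ has one *right* action, chosen independently and uniformly. This choice affects only transitions out of that state.

Let $p$ and $q$ be the output policy's probabilities of a wrong action, averaged over $\mathcal X$ and over $\mathcal Y$. The expected number of observed states is bounded independently of $M$. Given the observations, the right actions at unobserved states remain independent and uniform. Hence $p,q\to1/2$ in probability as $M\to\infty$, uniformly over learners. Fix $M$ so that $p,q\ge1/4$ with probability at least $1/2$.

Put $\eta=\delta/2$. Let $\mu_0$ give mass $1-\eta$ to $o$ and spread mass $\eta$ uniformly on $\mathcal X$. Right actions pay $1$, as do both actions at $o$, so $V^*\equiv H$. Let $\pi^*$ play the right actions, and a fixed action at $o$. Take $\mathcal F=\{H\}$. Let $\mathcal W$ contain the function equal to $\rho^*$ at $o$ and to zero elsewhere. In both constructions this function does not depend on the hidden actions.

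**(a)** From $o$, or after a right action in $\mathcal X$, the next state has law $\mu_0$. After a wrong action in $\mathcal X$, or any action in $\mathcal Y$, it is uniform on $\mathcal Y$. Wrong actions pay $1-\sigma$. Let $d$ give mass $1/3$ to each of $\{o\},\mathcal X,\mathcal Y$, uniformly within each. Then $C=3$, and

$$\epsilon_q^2=\tfrac23\sigma^2,\qquad \epsilon_\rho^2\le\tfrac13(3\eta)^2\le\delta^2.$$

The output policy has visitation mass $\omega=1/(1+\gamma H\eta p)$ outside $\mathcal Y$. Its gap is

$$\sigma\big(\omega\eta p+(1-\omega)q\big)=\frac{\sigma\eta p\,(1+\gamma Hq)}{1+\gamma H\eta p}.$$

If $p,q\ge1/4$, then $1+\gamma Hq\ge H/4$ and $\eta p/(1+\gamma H\eta p)\ge\delta/(8+H\delta)$. The gap is then at least $\sigma\min\{1,H\delta\}/36$.

**(c)** Now $o$ is absorbing. In $\mathcal X$ both actions pay $1$. The right action leads to $o$, and the wrong action leads to a uniform state of $\mathcal Y$. In $\mathcal Y$ both actions lead to $o$, and the wrong one pays $1-\sigma/\sqrt\delta$.

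Let $d(\mathcal X)=1/4$ and $d(\mathcal Y)=\eta/4$, uniformly within each set, with the remaining mass on $o$. Then $\nu_\pi(s)\le4d(s)$ for every $\pi$ and $s$, and

$$\epsilon_q^2=\frac\eta4\cdot\frac{\sigma^2}\delta\le\sigma^2,\qquad \epsilon_\rho^2\le\tfrac14\big(4(1-\gamma)\eta\big)^2\le\delta^2.$$

The gap equals $\gamma(1-\gamma)\eta pq\,\sigma/\sqrt\delta$. If $p,q\ge1/4$, this is at least $\gamma(1-\gamma)\sigma\sqrt\delta/32$.

**(b)** The initial state $o$ pays $0$, and the actions are $1$ and $2$. There are two blocks $\mathcal X_1,\mathcal X_2$, each a copy of $\{1,\dots,M\}\times\{\pm1\}$. Draw independent uniform signs $z_{j,i}$. Under either action, the state $(i,y)\in\mathcal X_j$ pays $\frac\sigma2\mathbf 1\{y=z_{j,i}\}$ and returns to $o$.

In world $k\in\{1,2\}$, action $k$ at $o$ leads to a uniform state of $\mathcal X_k$. The other action leads to a uniform zero-reward state of the other block. Let $d$ give mass $1/3$ to each of $\{o\},\mathcal X_1,\mathcal X_2$, uniformly within each. Then $C=6$.

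The policy that plays $k$ at $o$ and $1$ elsewhere is optimal, and its ratio depends only on $k$. Put both ratios in $\mathcal W$, so that $\epsilon_\rho=0$.

The value $v=V^*(o)=\gamma\sigma/(4(1-\gamma^2))$ is the same in all instances. Let $\mathcal F$ contain the function equal to $v$ at $o$ and to $\gamma v$ elsewhere. It differs from $Q^*$ by at most $\sigma/2$ everywhere, so $\epsilon_q\le\sigma$. In world $k$,

$$J^*-J(\hat\pi)=\frac{\gamma\sigma}{4(1+\gamma)}\,\hat\pi(3-k\mid o).$$

Each logged transition contains exactly one state other than $o$. Its label $(j,i)$, together with the action and the direction of the transition, has the same law in both worlds. With probability at least $1-n^2/M$, the $n$ labels are distinct.

Given distinct labels, average over $z$. In both worlds, the observed coordinates $y$ are independent fair signs, and the rewards observed at block states are independent fair coins on $\{0,\sigma/2\}$, independent of those signs. The two laws of the data are therefore within total variation distance $n^2/M$.

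For $M\ge2n^2$, the average of $\mathbb E\,\hat\pi(3-k\mid o)$ over $k$ and $z$ is at least $1/4$. Some instance thus has expected gap at least $\gamma\sigma/32$. ∎
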